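# Rényi Information Thresholds for Local Detection in Block Models with Many Categories and Arbitrary Node Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node attributes often indicate only a coarse category that contains several communities, and they do so unreliably. We determine how much information they must carry for local algorithms to succeed below the Kesten–Stigum bound. The setting is the sparse symmetric block model with fixed degree $d$ and strength $\lambda$, where $d\lambda^2<1<d\lambda$. There are $k\to\infty$ categories, each with a fixed number of communities. The attributes are conditionally independent, with known but otherwise arbitrary laws, and we measure their Rényi information of order $\log d/\log(1/\lambda)$. If it is below a constant times $(\log k)^{-3}$, every local algorithm, including belief propagation, has vanishing accuracy. This order is tight: we construct an attribute with information $O((\log k)^{-3})$ from which the categories are found locally, and the communities in polynomial time, on a constant fraction of the nodes. Attributes that treat the categories symmetrically need order $(\log k)^{-2}$. For them we locate the threshold exactly, through the solvability of an integral equation, and we solve that equation for noisy labels.

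## 1 Introduction

The categories attached to the nodes of a network are usually coarser than its communities. Ren, Shao, Bishop and Zheng [1] proposed a block model that accepts attributes of any distribution. They asked whether belief propagation (BP) separates the *brother* communities that share a category. For noiseless categories, their linear stability analysis gives a condition weaker than the Kesten–Stigum (KS) bound. They also observed that an attribute which indicates the communities removes the detectability limit, since it already beats a random guess.

With many communities, beating a random guess is far from labeling a constant fraction of the nodes. It is therefore natural to ask how far the gain from attributes can be pushed. Over all attribute laws and all local ways of fusing them with the graph, what is the least information that suffices?

In this paper we answer this question for many categories, between the percolation threshold and the KS bound. Our contributions are as follows.

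1) For arbitrary attribute laws, local algorithms need Rényi information $\Omega((\log k)^{-3})$, where the order of the Rényi information is set by the graph.

2) We construct a matching attribute. It annotates the categories unevenly, and each detected category lowers the cost of the next. It says nothing about which brother a node belongs to, yet the brothers are then separated in polynomial time.

3) For symmetric attributes, the requirement rises to order $(\log k)^{-2}$, and we give the exact detectability condition. For noisy labels it reduces to a formula in Bessel functions.

## 2 Related Work

Without attributes, efficient detection was conjectured to be possible exactly above the KS bound $d\lambda^2=1$ [2]. The positive half is proved in [3]. With many communities, exhaustive search succeeds well below this bound [4], [5], so a lower bound such as ours must restrict the algorithm.

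For a fixed number of communities, sufficiently noisy observations of distant nodes do not help below the KS bound [6]. Zhang, Moore and Zdeborová [7] found, by the cavity method and experiments, that the accuracy of BP can jump at a critical fraction of revealed labels. Local algorithms with noisy labels and two communities are analyzed in [8], [9].

The closest rigorous work is by Kanade, Mossel and Schramm [10]. They showed that any fixed fraction of exact labels suffices when $d\lambda>1$ and the number of communities is large enough. They left open the case of labels that are correct only with small probability. Corollary 1 settles that case below the KS bound, with the asymptotically exact noise level. Our final labeling step uses their idea of finding the same label in two branches. Our Rényi order is the value of $1/\chi$ at which the ratio $d\lambda^{1/\chi}$ of [5], introduced for $n^\chi$ communities without attributes, equals one.

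Our integral equation is a stationary form, with a source and a cutoff, of the coalescence equation of Derrida and Retaux [11]. Bessel solutions of that equation appear in [11], [12], and parking on trees [13] is a related recursion with a source. The potential $z^\alpha\log z$ in Appendix B is modeled on the criterion of [14]. The uneven annotation in Theorem 1 resembles the decaying power allocation of sparse superposition codes [15]. No theorem from [11]–[15] is used.

## 3 The Nested Model

*Notations:* We index communities by $r,r'$ and categories by $a,a'$. For $U\in\mathbb R^q$, $\overline U$ is the average of its entries, and products of vectors are entrywise. Unless stated otherwise, constants $c,C>0$ depend only on the fixed parameters $d,\lambda,b$.

### 3.1 Model Description

There are $k$ categories with $b\ge1$ communities each, and $q=kb$. Each of $n$ nodes receives an independent uniform community. The graph is the union of two independent edge sets. *Strong* edges join pairs in the same community with probability $d\lambda q/n$. *Weak* edges join arbitrary pairs with probability $d(1-\lambda)/n$. This is the symmetric block model with average degree $d$. We assume $0<\lambda<1$ and

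$$d\lambda^2<1<d\lambda. \tag{1}$$

Given the communities, a node in community $r$ independently draws an attribute from a law $\mathsf Q_r$ on an arbitrary space. The attribute is *coarse* if $\mathsf Q_r$ depends only on the category of $r$. Algorithms know these laws and can evaluate their likelihood ratios. We let $n\to\infty$ first and then $k\to\infty$, so an attribute means a sequence indexed by $k$.

A *local algorithm* labels each node from its attributed neighborhood of radius $R$, possibly using independent random marks on the nodes. The radius may depend arbitrarily on $k$, but not on $n$. This covers a bounded number of parallel BP sweeps for the model of [1], with any fixed popularity function and prototypes, and with the external field at its deterministic limit.

Let $\mathrm{acc}_k$ be the supremum, over local algorithms, of the limiting probability of naming a node's community correctly. Categories are named correctly with probability at most $b\cdot\mathrm{acc}_k$. Let $\varsigma>0$ solve $\varsigma=1-e^{-d\lambda\varsigma}$, and put $\zeta=\Pr(\mathrm{Poisson}(d\lambda\varsigma)\ge2)>0$.

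- An attribute is *insufficient* if $\mathrm{acc}_k\to0$.
- It is *sufficient* if a local algorithm names the category correctly with probability at least $\zeta-o(1)$, and a polynomial-time algorithm finds the communities, up to relabeling, on an expected fraction at least $\zeta-o(1)$ of the nodes.

### 3.2 Model Parameters

Put

$$\ell=\log\frac1\lambda,\qquad \alpha=\frac{\log d}{\ell},\qquad t=\frac{\log k}{\ell}.$$

Then $d\lambda^\alpha=1$, and (1) says that $1<\alpha<2$. Let $\phi_\theta(z)=z^\theta-1-\theta(z-1)$ and $\phi=\phi_\alpha$.

Let $\mathsf Q$ be the average of the $\mathsf Q_r$, and let $A_r=(d\mathsf Q_r/d\mathsf Q)(\mathbf x)$ with $\mathbf x\sim\mathsf Q$. The *information* of the attribute is

$$I=\frac1q\sum_r E\phi(A_r).$$

Thus $\log(1+I)/(\alpha-1)$ is the Rényi divergence of order $\alpha$ between the joint law of community and attribute and the product of its marginals.

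## 4 BP Algorithm and Detectability

### 4.1 BP Inference

The neighborhood of a node converges to a Galton–Watson tree with $\mathrm{Poisson}(d)$ offspring [16], [10]. Each tree edge is strong with probability $\lambda$, and the child then copies its parent's community. Otherwise the child's community is uniform.

A *belief* is a random vector $U\ge0$ with $\overline U=1$ and $EU_r=1$ for all $r$. It represents $q$ times a posterior. Two conditionally independent observations with beliefs $U,V$ have a joint belief $U\star V$. By Bayes' rule,

$$E\,G(U\star V)=E\big[Z\,G(UV/Z)\big],\qquad Z=\overline{UV}, \tag{2}$$

for every test function $G$, where $U$ and $V$ are independent on the right.

Let $L^{(h)}$ be the root's belief given the tree and the attributes at depth less than $h$. It is a martingale in $h$ with $L^{(0)}=\mathbf 1$. The BP recursion is

$$L^{(h+1)}\overset{d}{=}A\star V_1\star\cdots\star V_N, \tag{3}$$

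where $N\sim\mathrm{Poisson}(d)$ and the $V_j$ have the law of $V^{(h)}=1-\lambda+\lambda L^{(h)}$.

The best local rule maximizes the posterior, so $\mathrm{acc}_k=\sup_hE\max_rL_r^{(h)}/q$. Bounding a maximum by an $\alpha$-norm gives, for any set $B$ of communities,

$$\mathrm{acc}_k\le \frac{|B|}q+q^{1/\alpha-1}\sup_h\max_{r\notin B}\big(1+E\phi(L^{(h)}_r)\big). \tag{4}$$

### 4.2 Detectability with Arbitrary Attributes

**Theorem 1.** *Assume (1). There are constants $c_*,C_*>0$ with the following properties.*

*(a) Every attribute, coarse or not, with $I\le c_*t^{-3}$ is insufficient. More precisely, $\mathrm{acc}_k=O(1/\log k)$.*

*(b) Some coarse attribute with $I\le C_*t^{-3}$ is sufficient.*

Part (a) is proved in Appendix B and part (b) in Section 5.

### 4.3 Detectability with Symmetric Attributes

A belief is *symmetric* if its law is invariant under all permutations of the communities that preserve the partition into categories. An attribute is symmetric if $A$ is.

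The *level* of $z\ge0$ is $\log_k\max(z,1)$. The *profile* of a symmetric belief $U$ is the measure

$$\Pi[U](J)=E\big[\phi(U_1);\ \text{the level of }U_1\text{ lies in }J\big].$$

In particular, $\Pi[A]$ has total mass $I$. Informally, one generation of (3) lowers each level by $1/t$ and conserves the mass of the profile, because $d\lambda^\alpha=1$. Two pieces of evidence that meet add their levels, and normalization removes the mass above level one.

Accordingly, for a finite measure $\sigma$ on $[0,1]$ and a function $\rho\ge0$ on $(0,1)$, define

$$(\Psi_\sigma\rho)(x)=\sigma((x,1])+\frac12\int_x^1(\rho*\rho)(y)\,dy,\qquad 0<x<1.$$

Let $\Gamma(\sigma)$ be the supremum of those $g\ge0$ for which $\rho=\Psi_{g\sigma}\rho$ has a bounded nonnegative solution.

**Theorem 2.** *Assume (1), and consider a symmetric attribute with $t^2\Pi[A]\to\sigma$ weakly, where $\sigma$ is finite.*

*(a) If $\Gamma(\sigma)>1$, the attribute is insufficient, and $\mathrm{acc}_k=O(k^{1/\alpha-1})$.*

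*(b) If $\Gamma(\sigma)<1$ and the attribute is coarse, it is sufficient.*

Part (a) is proved in Appendix C and part (b) in Section 5.

Let $J_0,J_1$ be the Bessel functions, with first positive zeros $j_0,j_1$. For $1/2<\beta\le1$, put

$$G(\beta)=\max_{0\le y\le j_1}\frac{yJ_1(y)}{J_0((1-\beta)y)}.$$

In particular, $G(1)=j_0J_1(j_0)\approx1.248$.

**Corollary 1.** *Assume (1).*

*(a) Annotate each node with probability $\tau$. Let an annotation be the true category with probability $p$ and a uniform category otherwise. Suppose that $t^2\tau p^\alpha k^{\alpha-1}\to\pi_0\in(0,\infty)$ and $\log_k(pk)\to\beta$. The attribute is insufficient if $\pi_0<G(\beta)$ and sufficient if $\pi_0>G(\beta)$. For $\tau=1$, the threshold is*

$$p\sim\big(G(1/\alpha)\,k^{1-\alpha}t^{-2}\big)^{1/\alpha}.$$

*(b) Every symmetric attribute with $\limsup t^2I<j_0J_1(j_0)$ is insufficient, and this constant is best possible.*

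The proof is in Appendix D.

**Remark 1.** A coarse attribute leaves brothers interchangeable, but this is not the reason for the lower bounds. They also rule out finding the categories. Moreover, revealing the true communities of a further fraction $o(k^{1-\alpha}t^{-3})$ of the nodes changes $I$ by only $o(t^{-3})$ and leaves $\sigma$ unchanged.

## 5 Algorithm Details

In this section the attribute is coarse and $k$ is large. Let $P_a$ be the law of the attributed tree with root category $a$, and let $P$ be the average of these laws. Under $P_a$, the subtrees of the children form a Poisson process of intensity $d(\lambda P_a+(1-\lambda)P)$, independent of the root's attribute. All statistics below have bounded depth for each $k$ and may use random marks. At a descendant they are evaluated on its subtree.

For $0<\gamma\le1$, call category $a$ *$\gamma$-visible* if some event, its *flag*, has probability at least $\gamma$ under $P_a$ and at most $k^{-\gamma}$ under every other $P_{a'}$. We first make all categories visible and then recover the communities.

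### 5.1 Accumulating Evidence

Fix a category $a$ and a number $0<\epsilon\le1/4$. A *score* with measure $\nu$ is a statistic $W\in\{0\}\cup[1,k]$ such that, on $[1,k]$,

$$P_a(W\in dw)=w\,\nu(dw),\qquad P(W\in\cdot)\le\nu,\qquad P_{a'}(W\in\cdot)\le\nu\quad(a'\ne a). \tag{5}$$

*Thinning* means resetting $W$ to zero with a probability that depends on its value. By thinning, an inequality $\ge$ suffices in the first condition, and every submeasure of $\nu$ also belongs to a score.

The *weight* $\omega_\nu$ is the image of $t\,w^\alpha\nu(dw)$ under $w\mapsto\log_kw$. The score is *light* if $\int w\,d\nu\le t^{-3}$. If $\nu$ is supported on $[k^\epsilon,k]$, then

$$\int w\,d\nu\le k^{-\epsilon(\alpha-1)}\,\omega_\nu([0,1]). \tag{6}$$

A *source* is a score $X\in\{0\}\cup[k^\epsilon,k]$ with $P_a(X>0)\le2dt^{-3}$, even when an arbitrary fixed subtree is attached to the root as an extra child.

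**Lemma 1.** *For each $\gamma$ there is $c_1\in(0,(1-\lambda)/2]$ with the following property. Suppose that $uk$ categories other than $a$ are $\gamma$-visible, and put*

$$\vartheta=1-t^{-2},\qquad d_*=d(1-c_1u),\qquad \lambda_*=\vartheta d\lambda/d_*.$$

*Let $X$ be a source with measure $\nu$. Let $\nu^\Sigma$ be the sum over $i\ge0$ of the images of $d_*^i\nu$ under $w\mapsto\lambda_*^iw$, restricted to $[k^\epsilon,k]$. If $\int w\,d\nu^\Sigma\le t^{-3}$, then some statistic satisfies (5) with $\nu^\Sigma$, except that the last bound is $2\nu^\Sigma$ when $u>0$.*

*Proof.* Choose an integer $m$ with $(m-1)\gamma\ge2$. A *veto* occurs if at least $m$ children carry the flag of the same category, taken among the $uk$ visible ones. If the root is in such a category, a veto has probability at least

$$c_0=\Pr(\mathrm{Poisson}(d\lambda\gamma)\ge m).$$

Under $P_a$, even with an extra child, a veto has probability at most $k(2dk^{-\gamma})^{m-1}=O(1/k)$. Put $c_1=(1-\lambda)\min(c_0,1/2)$. Then $\lambda_*\le2\lambda/(1+\lambda)<1$.

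Start with $W_0=X$, and suppose that $W_i$ has the required properties for the partial sum $\nu_i$ of $\nu^\Sigma$. Let $W_{i+1}=X$ if $X>0$. Otherwise let $W_{i+1}=\lambda_*w$ if exactly one child has a positive value $w$ of $W_i$, there is no veto, and $\lambda_*w\ge k^\epsilon$. In all remaining cases let $W_{i+1}=0$.

Consider the law of $w$ in the second case, on $\{\lambda_*w\ge k^\epsilon\}$. Under $P_a$, Mecke's formula for Poisson processes bounds it below by

$$(1-O(t^{-3}))\,d\lambda w\,\nu_i(dw)\ \ge\ \lambda_*w\,d_*\nu_i(dw).$$

Under $P_{a'}$, it is at most $d\nu_i$ if $u=0$, and at most $d(1+\lambda)\nu_i\le2d_*\nu_i$ otherwise.

Under $P$, the expected number of children with value in $dw$ is $dP(W_i\in dw)$. For a proportion at least $u(1-\lambda)c_0$ of them, the root is in one of the visible categories, the edge is weak, and the other children cause a veto. The law is therefore at most $d_*\nu_i$.

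Thinning completes the induction step, and finitely many steps give $\nu^\Sigma$. ∎

When $u=0$, each step lowers the level by $(1+O(t^{-2}))/t$ and multiplies the weight by $\vartheta^\alpha$. There are at most $t$ steps. Hence, for intervals $J\subset[\epsilon,1]$,

$$\omega_{\nu^\Sigma}(J)=t\int\big(|J\cap[0,x]|+O(1/t)\big)\,\omega_\nu(dx). \tag{7}$$

**Lemma 2.** *Let $W$ be a light score with measure $\nu$. There is a source whose weight is $\frac{1+o(1)}{2t}\,\omega_\nu*\omega_\nu$, shifted down by $O(1/t)$ and restricted to $[\epsilon,1-\epsilon]$. To its measure one may add that of any light source which depends only on the root's attribute.*

*Proof.* If exactly two children have positive values $w,w'$, output $X=\vartheta^2\lambda^2ww'$, provided that this lies in $[k^\epsilon,k^{1-\epsilon}]$. Let $\nu_2$ be the corresponding image of $\frac{d^2}{2\vartheta}\nu\otimes\nu$. It has the stated weight, because $d\lambda^\alpha=1$.

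Under $P_a$, the law of the pair is at least $(1-O(t^{-3}))\frac{(d\lambda)^2}{2}ww'\,\nu\otimes\nu$, so we can thin to equality in (5). Under $P_{a'}$, the law of $X$ is at most $\vartheta\nu_2$. Under $P$ it is then at most $(k^{-\epsilon}+\vartheta)\nu_2\le\nu_2$. With an extra child, $X>0$ still requires an original child with $W>0$, and this has probability at most $dt^{-3}$.

To add an attribute source, output its value whenever it is positive, and use the pair rule otherwise. By independence, the pair rule loses only another factor $1-O(t^{-3})$ before thinning. ∎

**Lemma 3.** *Fix $0<x\le1/4$ and let $J=[x,3x/2]$. There is $\gamma=\gamma(x)>0$ such that, for large $k$, every category having a score with $\omega_\nu(J)\ge16/x$ is $\gamma$-visible.*

*Proof.* Take $\epsilon=x$, restrict the score to levels in $J$, and let $M$ be its total weight. Lemma 2 gives a source with levels in $[2x-o(1),3x]$. By Lemma 1 with $u=0$ and (7), we obtain a score whose weight in $J$ is

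$$(1+o(1))\,xM^2/4\ \ge\ xM^2/8.$$

By (6), all these scores are light as long as $M\le k^{x(\alpha-1)/3}$. The number $xM/8\ge2$ is at least squared in each round, so eventually $M>k^{x(\alpha-1)/3}$.

Some dyadic range $[y,2y)$ then has $\nu$-measure $p'$ with $y^\alpha p'\ge k^{x(\alpha-1)/4}$. The event $\mathcal E=\{y\le W<2y\}$ has $p=P_a(\mathcal E)\ge yp'$. Therefore

$$p'p^{-\alpha/(\alpha-1)}\le k^{-x/4}.$$

Let $h=\lceil\log(1/p)/\log(d\lambda)\rceil$, and flag the root if $\mathcal E$ holds at some descendant at depth $h$. By the Paley–Zygmund inequality, with probability at least $c$ the root has at least $(d\lambda)^h/2$ descendants at that depth joined to it by strong paths. So the flag has $P_a$-probability at least $c(1-e^{-1/2})$. Its $P_{a'}$-probability is at most $d^hp'\le dk^{-x/4}$, since $d=(d\lambda)^{\alpha/(\alpha-1)}$. ∎

### 5.2 From Categories to Communities

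Suppose that all categories are $\gamma$-visible, and choose an integer $m>1/\gamma$.

**Algorithm 1** (with a depth parameter $h$).

1. Root the neighborhood at node $i$. A child *supports* $a$ if at least $m$ of its descendants $h$ generations below it carry the flag of $a$. Put $i$ in $S_a$ if $a$ is the only category supported by at least two children.
2. For each $a$, choose unit vectors $(y_i)_{i\in S_a}$ with nonnegative inner products that minimize
$$\frac1{|S_a|}\sum_{ij\text{ an edge in }S_a}\|y_i-y_j\|^2+\bigg(\Big\|\frac1{|S_a|}\sum_iy_i\Big\|^2-\frac1b\bigg)_+.$$
3. Choose $b$ of these vectors as centers, minimizing the total distance to the nearest center. Split $S_a$ by nearest center.

Step 1 is local. Step 2 is a semidefinite program, and accuracy $o(1)$ is enough. Step 3 examines at most $n^b$ choices.

**Lemma 4.** *If, for some fixed $\gamma$, all categories are $\gamma$-visible for large $k$, then the attribute is sufficient.*

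*Proof.* In this proof, $o(1)$ refers to $n\to\infty$, then $k\to\infty$, then $h\to\infty$. At the end we let $h$ grow slowly with $k$.

The strong edges in a community form an Erdős–Rényi graph on $n'\sim n/q$ nodes with mean degree $d\lambda+o(1)$. We use two known facts, both holding with high probability.

- The 2-core $C_r$ of its giant component has $(\zeta+o(1))n'$ nodes [17].
- For every $\eta>0$ there is $\delta>0$ such that each partition of the giant component into two parts of size at least $\eta n'$ cuts more than $\delta n'$ edges [18].

Consider the tree to depth $h+1$. With probability $1-o(1)$, its distinct strong clusters have distinct categories. The probability that a child supports a category absent from its descendants at that depth is $O_h(k^{1-m\gamma})$. Outside these events, the root can be assigned only its own category, and only if it starts two disjoint strong paths of length $h+1$.

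Conversely, the probability that generation $h$ of a supercritical Poisson branching process is nonempty but smaller than a given constant tends to zero. Each member of the root's cluster at depth $h+1$ is flagged independently with probability at least $\gamma$. So two such paths lead to an assignment, apart from an event of probability $o(1)$.

The nodes with two such paths have density $\zeta+o(1)$. They include all nodes of the cores that are not near short cycles. Hence

$$E\sum_a\Big|S_a\,\triangle\bigcup_{r\in a}C_r\Big|=o(n),$$

which proves the claim about categories.

The degrees have bounded second moments, so the exceptional nodes meet $o(n)$ edges in expectation. There are $O(n/k)$ weak edges inside categories. By Markov's inequality, all but $o(k)$ categories have only $o(n/k)$ exceptional nodes, edges meeting them, and internal weak edges. Fix such a category $a$.

Assigning orthonormal vectors to its $b$ cores shows that the optimum in Step 2 is $o(1)$. Since $S_a$ spans $O(n/k)$ edges, Cauchy–Schwarz gives $\sum_{ij}\|y_i-y_j\|=o(n/k)$, the sum being over edges. A random hyperplane through the origin separates two unit vectors with probability comparable to their distance. With probability $1-o(1)$ it therefore cuts $o(n/k)$ edges.

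The induced partition of $C_r\cap S_a$ extends to the giant component with $o(n/k)$ more cut edges, by letting each pendant tree follow its point of attachment. By the second fact, one side has $o(n/k)$ nodes. Averaging over the hyperplane, the vectors of $C_r\cap S_a$ lie at mean distance $o(1)$ from one of them, say $y^{(r)}$.

The second term in Step 2 gives $\|\sum_{r\in a}y^{(r)}\|^2\le b+o(1)$. The inner products are nonnegative, so the $y^{(r)}$ are nearly orthogonal. The optimal centers in Step 3 have mean cost $o(1)$, so exactly one is close to each $y^{(r)}$. All but an $o(1)$ fraction of each core is therefore grouped correctly. ∎

### 5.3 The Two Constructions

*Proof of Theorem 1(b).* Take $\gamma=\gamma(1/4)$ from Lemma 3 and $c_1$ from Lemma 1. A node of category $a\in\{1,\dots,k\}$ displays its category with probability

$$\tau_a=1200\,t^{-2}k^{1-\alpha}\exp\Big(-\frac{c_1(\alpha-1)t}2\cdot\frac{a-1}k\Big),$$

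and is blank otherwise. The average $\bar\tau$ is $O(k^{1-\alpha}t^{-3})$. For $r\in a$,

$$EA_r^\alpha=\tau_ak^{\alpha-1}+(1-\tau_a)^\alpha(1-\bar\tau)^{1-\alpha}.$$

Thus $I\le\bar\tau(k^{\alpha-1}+2)=O(t^{-3})$.

Suppose that categories $1,\dots,a-1$ are $\gamma$-visible, and let $u=(a-1)/k$. The statistic that equals $k$ when the root displays $a$, and zero otherwise, is a source with measure $(\tau_a/k)\delta_k$. Take $\epsilon=1/4$. The measure $\nu^\Sigma$ has $O(t)$ atoms, at the points $w_i=k\lambda_*^i$. Their weights are

$$t\,\tau_ak^{\alpha-1}(d_*\lambda_*^\alpha)^i\ \ge\ (1-o(1))\,t\,\tau_ak^{\alpha-1}e^{c_1(\alpha-1)ui}.$$

At least $t/9$ atoms have $w_i/2\in[k^{1/4},k^{3/8}]$, and all of these have $i\ge t/2$. Their total weight is at least $(1-o(1))1200/9>128$.

Thin the source so that this total is exactly $128$. The terms of $\int w\,d\nu^\Sigma$ grow geometrically in $i$, with ratio $\vartheta d\lambda$, and only $O(1)$ atoms lie below the range just considered. The integral is therefore $O(k^{-(\alpha-1)/4})$, and Lemma 1 applies.

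If $W$ is the resulting statistic, then $W/2$ is a score, whose measure is the image of $2\nu^\Sigma$ under halving. Its weight in $[1/4,3/8]$ is at least $2^{1-\alpha}\cdot128\ge64$. By Lemma 3, category $a$ is $\gamma$-visible with the same $\gamma$. All estimates are uniform in $a$, so induction and Lemma 4 finish the proof. ∎

*Proof of Theorem 2(b).* The functions $\Psi_\sigma^j0$ increase in $j$ to a nonincreasing function $\rho$ with $\rho=\Psi_\sigma\rho$. Suppose that $\rho$ is finite on $(0,1)$. If it is not zero, choose $x<1/3$ with $\rho(2x)>0$. Then

$$\rho(x)\ge\frac12\int_0^x\rho\int_x^{2x}\rho,$$

so $\rho$ is integrable. Hence $\rho\le\sigma([0,1])+\frac12(\int\rho)^2$, which contradicts $\Gamma(\sigma)<1$. Thus $\rho=\infty$ near zero, and there are $x\le1/4$ and $j$ with $\int_x^{3x/2}\Psi_\sigma^j0>16/x$.

Define $\Psi_{\sigma,\epsilon}$ by discarding the convolution above $1-\epsilon$ and setting the output to zero below $\epsilon$. By monotone convergence, the same strict inequality holds for $\Psi_{\sigma,\epsilon}^j0$ when $\epsilon$ is small.

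For $r\in a$, the statistic $A_r1\{A_r\ge k^\epsilon\}$ is a score whose measure is its law under $P$. Indeed, by symmetry its law under $P_{a'}$ has density $(k-w)/(k-1)\le1$ with respect to that measure. Its weight is $(1+o(1))t\,\Pi[A]$ on $[\epsilon,1]$, so it is a light source by (6).

Start from the zero score, and apply Lemma 2 with this source and then Lemma 1 with $u=0$, a total of $j$ times. By (7), the weights after round $i$ converge weakly to the density $\Psi_{\sigma,\epsilon}^i0$. They are bounded, so all scores are light. Lemmas 3 and 4 now apply. ∎

## 6 Conclusion

For many categories and $d\lambda^2<1<d\lambda$, the least Rényi information of order $\alpha$ with which local detection can succeed is $\Theta((\log k)^{-3})$. Symmetric attributes need a further factor $\log k$, and their threshold is $\Gamma(\sigma)=1$. Above it, a coarse attribute also lets an efficient algorithm separate brother communities.

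We have not determined the best constant in Theorem 1 or treated the case $\Gamma(\sigma)=1$. Whether the lower bounds extend from local algorithms to all efficient algorithms also remains open.

## Appendix A: Estimates for One BP Step

Below, $\theta$ lies in a fixed compact neighborhood of $\alpha$ in $(1,2)$. Let $\psi(v)=v^2$ for $|v|\le1$ and $\psi(v)=2|v|-1$ otherwise. This function is convex. Put $S_r(U)=E\psi(U_r-1)$, so that $S_r(U)\le\min\{4,\,CE\phi_\theta(U_r)\}$.

The loss along an edge is

$$e_\theta(z)=d\lambda^\theta\phi_\theta(z)-d\phi_\theta(1-\lambda+\lambda z). \tag{8}$$

It vanishes with its first derivative at $z=1$, and

$$e_\theta''(z)=d\lambda^\theta\theta(\theta-1)\big[z^{\theta-2}-(z+1/\lambda-1)^{\theta-2}\big]>0.$$

As $z\to\infty$, we have $e_\theta(z)=d\theta(\lambda-\lambda^\theta)z+O(z^{\theta-1})$ and $\partial_\theta e_\theta(z)=O(z)$. Consequently,

$$c\,\psi(z-1)\le e_\theta(z)\le C\psi(z-1),\qquad|\partial_\theta e_\theta(z)|\le C\psi(z-1). \tag{9}$$

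The next lemma controls the normalization in (2).

**Lemma 5.** *Let $U,V$ be independent beliefs with $V\ge1-\lambda$, so that $Z=\overline{UV}\ge1-\lambda$. Let $\chi(z)$ be $1-z^{1-\theta}$ or $z^{1-\theta}\log z$. Let each of $g,g_1,g_2$ be $z^\theta$ or $z^\theta\log z$, and put $\tilde g(z)=|g(z)-g(1)-g'(1)(z-1)|$. Then*

$$\big|E[g(V_r)\chi(Z)\mid U]\big|\le C\big(E\tilde g(V_r)+S_r(V)+\overline{U\,S(V)}\big), \tag{10}$$

*and the same holds with $U$ and $V$ exchanged. Moreover,*

$$\big|E[g_1(U_r)g_2(V_r)\chi(Z);\,U_r,V_r\le2]\big|\le C\big(S_r(U)S_r(V)+\overline{S(U)S(V)}\big). \tag{11}$$

*Proof.* We have $E[Z\mid U]=E[Z\mid V]=1$, and

$$|\chi(Z)|\le C\min(|Z-1|,1),\qquad\chi(Z)=\chi'(1)(Z-1)+O(\psi(Z-1)).$$

For (10), expand $g$ to first order at $1$ and use $|v|\min(|v'|,1)\le\psi(v)+\psi(v')$. It remains to bound $E[\psi(Z-1)\mid U]$. Given $U$, the variable $Z$ is a convex combination of the entries of $V$, so Jensen's inequality bounds this by $\overline{U\,S(V)}$.

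For (11), write $u=U-1$ and $v=V-1$, so that $Z-1=\overline{uv}$. Split the coordinates into those with $u>1$, those with $u\le1<v$, and the rest. In the first group, the numbers $u_{r'}/q$ are nonnegative and sum to at most one. The same holds for $v_{r'}/q$ in the second group. In the third, $|u|,|v|\le1$. Applying Jensen's inequality in each group gives

$$\psi(Z-1)\le9\,\overline{\psi(u)\psi(v)}.$$

This bounds the contribution of the remainder of $\chi$.

In the term linear in $Z-1$, we may replace each $g_i(z)1_{z\le2}$ by $g_i(z)1_{z\le2}-g_i(1)$, because both conditional means of $Z-1$ vanish. The new factors are $O(\min(|z-1|,1))$. Their product with $|Z-1|$ is therefore $O(\psi(u_r)\psi(v_r)+\psi(Z-1))$. Taking expectations proves (11). ∎

## Appendix B: Proof of Theorem 1(a)

*Step 1: a potential.* Define

$$F(z)=K\phi(z)+\partial_\theta\phi_\theta(z)\big|_{\theta=\alpha}=K\phi(z)+z^\alpha\log z-(z-1).$$

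For a large constant $K$, the function $F$ is comparable to $\phi(z)\log(e+z)$ on $[0,\infty)$ and convex on $[1-\lambda,\infty)$. Differentiate (8) in $\theta$ and use (9). For $K$ large this gives

$$dF(1-\lambda+\lambda z)=F(z)-\ell\phi(z)-(Ke_\theta+\partial_\theta e_\theta)\big|_{\theta=\alpha}(z)\le F(z)-\ell\phi(z). \tag{12}$$

*Step 2: a more informative attribute.* Suppose that $I\le\eta^2t^{-3}$, where $\eta$ is a small constant, and put $\varepsilon=\eta/t$. Call $r$ *bad* if $E\phi(A_r)>\eta t^{-2}$, and *good* otherwise. At most $\varepsilon q$ communities are bad.

For a belief $U$, let $\varpi(U)=q^{-1}\sum_{r\text{ bad}}U_r$. With maxima over good $r$, define

$$m(U)=\max_rE\phi(U_r),\qquad f(U)=\max_rEF(U_r),\qquad\xi(U)=\max_rE[F(U_r)\varpi(U)].$$

Since $U_r\le q$, we have $c\,m(U)\le f(U)\le Ct\,m(U)$. In particular, $f(A)\le C\varepsilon$.

Whenever $\varpi(A)\le1/2$, reveal in addition whether the node's community is bad. This can only increase $\mathrm{acc}_k$. Call the node *clean* if its community is revealed to be good. By Markov's inequality, a node fails to be clean with probability at most $3\varepsilon$.

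For good $r$, the new likelihood ratio is $A_r/(1-\varpi(A))$ at a clean node, and $0$ or $A_r$ elsewhere. Also $F(z/(1-\varpi))\le C(F(z)+\varpi)$ for $\varpi\le1/2$. So the new attribute still satisfies $f(A)\le C\varepsilon$. We use it from now on, keeping the same set of bad communities.

*Step 3: one combination.* Let $U,V$ be as in Lemma 5. We claim that, for good $r$ and $H\in\{\phi,F\}$,

$$EH((U\star V)_r)\le EH(U_r)+EH(V_r)+C\mathcal D, \tag{13}$$

where

$$\mathcal D=f(U)m(V)+m(U)f(V)+\xi(U)+\xi(V)+\varepsilon.$$

By (2),

$$EF((U\star V)_r)=E\big[(U_rV_r)^\alpha Z^{1-\alpha}(K+\log U_r+\log V_r-\log Z)\big]-K.$$

If $Z$ is replaced by $1$, the expectations factor, and the result is $EF(U_r)+EF(V_r)+O(\mathcal D)$. The difference is a fixed combination of terms $E[g_1(U_r)g_2(V_r)\chi(Z)]$ in which at most one $g_i$ contains a logarithm.

On $\{U_r>2\}$, apply (10) with $\overline{U\,S(V)}\le C(m(V)+\varpi(U))$. Treat $\{V_r>2\}$ in the same way. On their intersection use $|\chi|\le C$, and outside their union use (11). Each contribution is $O(\mathcal D)$. The case $H=\phi$ is the same computation without logarithms.

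*Step 4: iteration.* Write $m_h=m(L^{(h)})$ and $f_h=f(L^{(h)})$, and suppose that $f_0,\dots,f_h\le1$. Let $U^{(j)}=A\star V_1\star\cdots\star V_j$, as in (3). By (8) and (12), $m(V^{(h)})\le m_h$ and $f(V^{(h)})\le f_h$.

If the root is clean, then $\varpi(U^{(j)})=0$. Put $Y=AV_1\cdots V_j$ with independent factors, and $Z=\overline Y$. Then $Z\ge(1-\lambda)^j$, and $Z$ has conditional mean one given the root's attribute. Let $F_+(z)=z^\alpha\log(e+z)$. This function is submultiplicative up to a factor $2$, and $1+F_+$ is comparable to $1+F$. Hence, for good $r$,

$$E\big[ZF(Y_r/Z);\text{ not clean}\big]\le C\varepsilon+C^{j+1}E\big[F_+(A_r);\text{ not clean}\big]\le C^{j+1}\varepsilon.$$

Thus $\xi(U^{(j)})\le C^{j+1}\varepsilon$. The same bound one generation earlier, averaged over $N$, gives $\xi(L^{(h)})\le C\varepsilon$; for $h=0$ this is trivial. Since $F(V_r^{(h)})\le F(L_r^{(h)})$ and $\varpi(V^{(h)})\le\varepsilon+\varpi(L^{(h)})$, we also have $\xi(V^{(h)})\le C\varepsilon$. None of these constants depends on $h$.

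Induction on $j$ in (13) gives first $f(U^{(j)})\le C^{j+1}(f_h+\varepsilon)$ and then $m(U^{(j)})\le C^{j+1}(m_h+\varepsilon)$. The error at step $j$ is therefore at most $C^{j+1}(f_hm_h+\varepsilon)$. Summing, and averaging over $N$, we obtain

$$EF(L_r^{(h+1)})\le dEF(V_r^{(h)})+C(f_hm_h+\varepsilon).$$

By (12), the left side is at least $dEF(V_r^{(h+1)})+\ell E\phi(L_r^{(h+1)})$. The sequence $V_r^{(h)}$ is a martingale in the region where $F$ is convex, so $EF(V_r^{(h+1)})\ge EF(V_r^{(h)})$. It follows that

$$tm_{h+1}\le C\big((tm_h)^2+\eta\big).$$

Since $m_0=0$, for small $\eta$ we obtain inductively $tm_h\le2C\eta$, and hence $f_h\le1$, for all $h$. Apply (4) with $B$ the set of bad communities, and take $c_*=\eta^2$. ∎

## Appendix C: Proof of Theorem 2(a)

All beliefs in this appendix are symmetric. Write $M_\theta(U)=E\phi_\theta(U_1)$ and

$$\Delta(U,V)=M_\theta(U\star V)-M_\theta(U)-M_\theta(V).$$

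For $0\le\delta\le1/4$, let $\mathcal W_\delta$ be the set of pairs $(x,x')$ with $\max(x,x')\ge1-2\delta$ or $|x+x'-1|\le\delta$.

**Lemma 6.** *Let $U,V$ be independent with $V\ge1-\lambda$. Let $x,x'$ be the levels of $U_1,V_1$, and put $\Phi=\phi_\theta(U_1)\phi_\theta(V_1)$. For fixed $\delta>0$ and large $k$,*

$$\big|\Delta(U,V)-E[\Phi;\,x+x'<1]\big|\le CE[\Phi;\mathcal W_\delta]+Ck^{-c\delta}(1+M_\theta(U))(1+M_\theta(V)).$$

*Proof.* Let $\chi(z)=1-z^{1-\theta}$. By (2),

$$\Delta(U,V)=E\Phi-E[(U_1V_1)^\theta\chi(Z)].$$

We split the last expectation into regions. By symmetry, the right side of (10) is $O(M_\theta(V))$. So (10), its mirror image and inclusion–exclusion bound the region $\max(x,x')\ge1-2\delta$ by $CE[\Phi;\mathcal W_\delta]$.

Outside that region, $x+x'\ge1-\delta$ forces $U_1,V_1\ge k^\delta$, and then $(U_1V_1)^\theta=(1+O(k^{-c\delta}))\Phi$. Since $\chi$ is bounded, this handles the rest of $\mathcal W_\delta$. If $x+x'>1+\delta$, then $Z\ge U_1V_1/q\ge k^\delta/b$, so $\chi(Z)=1-O(k^{-c\delta})$. This region cancels the corresponding part of $E\Phi$.

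In the remaining region, $U_1V_1\le k^{1-\delta}$. Permute the entries of $V$ outside the first category by a uniform permutation $g$ that preserves the partition into categories. This changes neither $V_1$ nor the law of $(U,V)$. For any matrix $(T_{rr'})$ indexed by those $q-b$ entries, we claim that

$$E_g\Big|\sum_rT_{r,g(r)}-E_g\sum_rT_{r,g(r)}\Big|^\theta\le\frac2{k-2}\sum_{r,r'}|T_{rr'}|^\theta. \tag{14}$$

For exponent $1$, this holds because each $g(r)$ is uniform. For exponent $2$, it follows from Schur orthogonality. Indeed, the nontrivial irreducible components of this permutation representation have multiplicity one, and their dimensions are $k-2$ and, if $b>1$, $(k-1)(b-1)$. The Riesz–Thorin theorem gives (14).

Let $Z_0=E_gZ$, and let $U_\circ,V_\circ$ be the sums of the entries in the first category. By (14) and a direct computation of $Z_0$,

$$E_g|Z-Z_0|^\theta\le Ck^{1-\theta}\,\overline{U^\theta}\;\overline{V^\theta},\qquad|Z_0-1|\le C(1+U_\circ)(1+V_\circ)/k.$$

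On $[1-\lambda,\infty)$ we have $|\chi(z)|\le C|z-1|^{\theta-1}$, and the first-order Taylor remainder of $\chi$ at $Z_0$ is $O(|Z-Z_0|^\theta)$. Hence

$$|E_g\chi(Z)|\le Ck^{1-\theta}\Big[\overline{U^\theta}\;\overline{V^\theta}+\big((1+U_\circ)(1+V_\circ)\big)^{\theta-1}\Big].$$

Multiply by $(U_1V_1)^\theta\le k^{(1-\delta)(\theta-1)}U_1V_1$ and take expectations. Symmetry gives $E[U_1\overline{U^\theta}]=1+M_\theta(U)$ and $E(1+U_\circ)^\theta\le C(1+M_\theta(U))$, and likewise for $V$. This yields the last error term. ∎

**Lemma 7.** *Let $h=h(k)$ satisfy $M_\alpha(L^{(h)})=O(1/t)$. Along a subsequence, $t\,\Pi[L^{(h)}]$ and $t\,\Pi[L^{(h+1)}]$ converge weakly to the same measure on $[0,1]$. It has a density $\rho$ with $\rho\le\Psi_\sigma\rho$ almost everywhere.*

*Proof.* Write $L,L',V,V'$ for $L^{(h)},L^{(h+1)},V^{(h)},V^{(h+1)}$. Fix $s\in\mathbb R$, put $\theta=\alpha+s/\log k$, and write $\hat\mu(s)=\int e^{sx}\mu(dx)$ for a measure $\mu$. Uniformly in $z\ge0$,

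$$\phi_\theta(z)=(1+o(1))\,\phi(z)\max(z,1)^{\theta-\alpha}.$$

Thus $M_\theta(U)=(1+o(1))\widehat{\Pi[U]}(s)$ for every $U$.

Define $U^{(j)}$ as in Appendix B. Lemma 6 with $\delta=1/4$ gives inductively $M_\theta(U^{(j)})=O(2^j/t)$ and $\Delta(U^{(j)},V)=O(2^j/t^2)$, uniformly in $j$. By (3),

$$M_\theta(L')=M_\theta(A)+dM_\theta(V)+D_\theta,\qquad D_\theta=\sum_{j\ge0}\Pr(N>j)\,\Delta(U^{(j)},V)=O(t^{-2}).$$

Since $d\lambda^\theta=e^{-s/t}$, combining this with (8) gives

$$(1-e^{-s/t})M_\theta(L')+Ee_\theta(L_1')+d\big(M_\theta(V')-M_\theta(V)\big)=M_\theta(A)+D_\theta. \tag{15}$$

The martingale property shows that the integrand in

$$M_\theta(V')-M_\theta(V)=\theta(\theta-1)\int_{1-\lambda}^{q}y^{\theta-2}\big[E(V_1'-y)_+-E(V_1-y)_+\big]dy$$

is nonnegative. Taking $s=0$ in (15), its second and third terms are both $O(t^{-2})$. By (9) and the last display, along a subsequence $t^2$ times their sum converges to $\hat\varrho(s)$ for every $s$, where $\varrho$ is a finite positive measure on $[0,1]$.

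By convexity, $Ee_\theta(L_1)\le Ee_\theta(L_1')=O(t^{-2})$. So $M_\theta(L)$, $dM_\theta(V)$ and $M_\theta(L')$ agree up to $O(t^{-2})$. Along a further subsequence, $t\Pi[L]$ and $t\Pi[L']$ have a common limit $\rho$, while $t\Pi[V]\to\rho/d$ and $t\Pi[U^{(j)}]\to j\rho/d$.

Multiply (15) by $t^2$. Apply Lemma 6, let $k\to\infty$ and then $\delta\to0$, and use $\sum_jj\Pr(N>j)=d^2/2$. The function

$$R(s)=s\hat\rho(s)+\hat\varrho(s)-\hat\sigma(s)-\frac12\iint_{x+x'<1}e^{s(x+x')}\rho(dx)\rho(dx')$$

then satisfies, with $C$ independent of $s\in\mathbb R$,

$$|R(s)|\le C\iint_{\mathcal W_0}e^{s(x+x')}\rho(dx)\rho(dx'). \tag{16}$$

On $\mathcal W_0$ we have $x+x'\ge1$, so $e^{-s}R(s)$ is bounded on the negative real axis. It is also entire of exponential type, and it is $O(1+|s|)$ for $\operatorname{Re}s\ge0$. The Phragmén–Lindelöf principle extends the latter bound to the two left quadrants. So $e^{-s}R(s)$ is affine, and hence constant.

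The distributional derivative of $\rho$ is therefore a finite signed measure, and $\rho$ has a bounded density. Now (16) gives $R=0$. For almost every $x\in(0,1)$, this means

$$\rho(x)=(\Psi_\sigma\rho)(x)-\varrho((x,1]).$$

∎

*Completion of the proof.* We first find a bounded $\bar\rho\ge0$ and $\eta>0$ with

$$\Psi_\sigma\bar\rho\le\bar\rho-\eta. \tag{17}$$

If $\sigma((0,1])=0$, take $\bar\rho=1$. Otherwise, take a bounded nonnegative solution for $g\sigma$ with some $g>1$, and divide it by $g$. The result $\rho_1$ satisfies

$$\rho_1(x)=(\Psi_\sigma\rho_1)(x)+\frac{g-1}2\int_x^1\rho_1*\rho_1.$$

This function is nonincreasing and positive near zero. Positivity on $(0,x)$ implies positivity on $(0,\min(2x,1))$, so it is positive throughout. The last integral is therefore at least a positive multiple of $1-x$. Adding $\eta$ to $\rho_1$ increases $\Psi_\sigma\rho_1$ by $O(\eta(1-x))$. Thus $\bar\rho=\rho_1+\eta$ satisfies (17) for small $\eta$.

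Let $(T_i)$ be the partition of unity on $[0,1]$ by tent functions of mesh $\delta$, extended constantly beyond $1$. Consider the finitely many constraints

$$t\int T_i\,d\Pi[L^{(h)}]\le\int_0^1T_i\bar\rho.$$

They hold at $h=0$. Suppose that, for infinitely many $k$, one of them fails for the first time at $h+1$. Lemma 7 then gives a limit $\rho$ with $\int T_i\rho\le\int T_i\bar\rho$ for all $i$, and with equality for some $i$.

Cover the strip $\{(w,w'):x<w+w'<1\}$ by the supports of the products $T_i(w)T_j(w')$. This widens the strip by at most $4\delta$ on each side. Hence

$$\rho\le\Psi_\sigma\rho\le\Psi_\sigma\bar\rho+4\delta\|\bar\rho\|_\infty^2\le\bar\rho-\eta/2$$

when $\delta$ is small, which contradicts the equality.

So for large $k$ the constraints hold for every $h$. Summing them gives $\sup_hM_\alpha(L^{(h)})=O(1/t)$. Apply (4) with $B=\emptyset$. ∎

## Appendix D: Proof of Corollary 1

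In part (a), $A_1=1-p+pk$ with probability $\tau/k$, and $A_1=1-p$ with probability $\tau(1-1/k)$. Otherwise $A_1=1$. The value $1-p$ contributes $O(\tau p^2)=o(t^{-2})$ to $I$. Since $\tau\le1$, we have $\beta\ge1/\alpha>1/2$. Thus $\sigma=\pi_0\delta_\beta$, and it remains to show that $\Gamma(\delta_\beta)=G(\beta)$.

Let $\rho$ be a bounded nonnegative solution for $g\delta_\beta$ with $g>0$. Write $\rho(0+)=y^2/2$. Then

$$\rho(x)=\frac{y^2}2-g1_{x\ge\beta}-\frac12\int_0^x\rho*\rho.$$

By Gronwall's inequality, this Volterra equation has at most one bounded solution. That solution is

$$\rho(x)=\frac{yJ_1(yx)}x-g\,J_0(y(x-\beta))\,1_{x\ge\beta}. \tag{18}$$

To check this, use the Laplace transforms $\sqrt{s^2+y^2}-s$ of $yJ_1(yx)/x$ and $(s^2+y^2)^{-1/2}$ of $J_0(yx)$. The term quadratic in $g$ is supported on $x\ge2\beta>1$.

Nonnegativity on $(0,\beta)$ gives $y\beta\le j_1$. If $y>j_1$, then (18) is negative at $x=j_1/y$, because $0\le j_1-y\beta<j_1/2<j_0$. Hence $y\le j_1$. The condition $\rho(1-)=g1_{\beta=1}$ reads

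$$yJ_1(y)=g\,J_0((1-\beta)y),$$

so $g\le G(\beta)$.

Conversely, take $g=G(\beta)$ and a maximizing $y$. Then (18) solves $\rho=\Psi_{g\delta_\beta}\rho$, and only nonnegativity needs checking. Let $\rho_-$ and $\rho_+$ be its restrictions to $(0,\beta)$ and $[\beta,1)$. We have $0\le\rho_-\le y^2/2$, and on $[\beta,1)$,

$$\rho_+(x)=\frac12\int_x^1\rho_-*\rho_-+\int_x^1\rho_-*\rho_+.$$

The last term is a positive linear operator applied to $\rho_+$. Its norm on bounded functions is at most $y^2(1-\beta)^2/4\le j_1^2/16<1$. Its Neumann series shows that $\rho_+\ge0$. This proves (a).

For (b), pass to any subsequence on which $t^2\Pi[A]$ converges. The limit $\sigma$ has mass less than $G(1)$, so $\Psi_{g\sigma}\le\Psi_{G(1)\delta_1}$ for some $g>1$. The iterates $\Psi_{g\sigma}^j0$ stay below the bounded solution just constructed, and hence converge to a bounded solution. Thus $\Gamma(\sigma)>1$, and Theorem 2(a) applies. Part (a) with $p=1$ shows that the constant cannot be increased. ∎
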